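\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the cost of sublinear-time prediction in top-down\\ boosting for multiclass classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Top-down tree learners such as LOMtree aim to choose among $k$ classes in time far below $k$. When the weak learner has advantage $\gamma$, their boosting guarantees call for $k^{\Omega(1/\gamma^2)}$ nodes. For two classes, the exponential dependence on $1/\gamma^2$ disappears once nodes may be merged. We prove that for many classes it is unavoidable. For every fixed $\delta>0$, a booster that grows a branching program by splitting and merging leaves needs $k^{\Omega(1/\gamma^2)}$ nodes to predict with $k^{1-\delta}$ tests. The bound is unconditional, and it holds even if the program only has to narrow the label down to $k^{1-\delta}$ candidates. We give an algorithm that matches the order of the exponent, and that reaches size polynomial in $k$ and $1/\gamma$ at depth about $k^{1-\gamma}$. Finally, under the non-uniform Strong Exponential Time Hypothesis, no architecture can turn weak learnability into predictors of polynomial size and truly sublinear running time.
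\end{abstract}

\noindent\textbf{Keywords:} multiclass classification, boosting, branching programs, time-space tradeoffs

\section{Introduction}

When the number of classes $k$ is very large, one would like a classifier that is as accurate as one-against-all, takes about as much memory, and predicts exponentially faster. The LOMtree algorithm \citep{CL15} pursues this goal by growing a decision tree in which every node learns both a binary hypothesis and a division of the classes between its children. \citet{CCB16} analyzed it as a boosting algorithm, in the manner of \citet{KM99}. They showed that with advantage $\gamma$ in every node, $(2\ln k/\alpha)^{O(\gamma^{-2}\ln k)}$ splits bring the entropy of the leaves below $\alpha$. The exponent of $k$ in this bound grows as the hypotheses become weaker, so the guarantee falls far short of the memory of one-against-all. This paper asks whether a better algorithm can avoid that cost.

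The same growth appears in the other boosting analyses of multiclass trees \citep{TM03,JCS17,DKLM17,MC20}. Voting methods \citep{MS13} avoid it, but they score every class at prediction time. Methods based on a fixed small graph \citep{JK16} are fast and compact, but come with no boosting guarantee. For two classes the remedy is known. \citet{MM02} merge leaves with similar label proportions, and the resulting \emph{branching program} has size polynomial in $1/\gamma$; see also \citet{KS05} and \citet{LS05}. \citet{DKLM17}, who list logarithmic time and linear space among the requirements for a replacement of one-against-all, observe that this merging rule breaks down for many classes, because the simplex of label proportions is too large to cover. Their observation concerns one rule. To our knowledge, no lower bound was known that excluded a better one.

We show that no merging rule works. Any top-down booster that predicts with $k^{1-\delta}$ tests needs $k^{\Omega(\delta^4/\gamma^2)}$ nodes (Theorem~\ref{thm:lower}). Conversely, about $k^{1-\delta}$ tests suffice with $k^{O(1+\delta^2/\gamma^2)}$ nodes (Theorem~\ref{thm:upper}). Thus the optimal size is $k^{\Theta(1/\gamma^2)}$ at every depth from $O(\gamma^{-2}\ln k)$ up to $k^{0.99}$, and it falls to a fixed polynomial only when the depth is nearly linear. A conditional bound extends the obstruction to arbitrary predictors (Theorem~\ref{thm:seth}). The cost comes from letting the weak learner decide how the classes are divided: if the booster may prescribe the division, nearly linear size and nearly logarithmic depth are attainable together (Corollary~\ref{cor:prescribed}).

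Our hard instance uses random weak hypotheses, as does the lower bound of \citet{F95}. It makes the program decode a noisy random code with little memory. Memory lower bounds for related tasks were proved by \citet{R17}, \citet{GRT18} and \citet{GKLR21}, and we borrow their idea of truncating labels whose posterior becomes too large. In those works the tests are random and arrive with the input. Here they are known to the booster, which can fit the program to them. The instance also resembles the random instance of nearest neighbor search, for which \citet{ALRW17} proved tradeoffs in a model where the regions of the query space are chosen independently of the data. We have no such independence, and the programs are too numerous for a union bound. The main new step is a potential argument that permits a union bound over sets of labels instead.

Section~\ref{sec:obj} introduces the model and three properties of the splitting objective. Section~\ref{sec:main} states and proves the main results, and Section~\ref{sec:con} discusses their limits.

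\section{Top-down boosters and their objective}
\label{sec:obj}

\subsection{The objective and the model}

Examples $x\in\X$ are drawn from a distribution $\cP$ and have labels $y(x)\in[k]=\{1,\dots,k\}$. Consider any distribution on $\X$ and a hypothesis $h:\X\to\{-1,1\}$. Let $\pi_i$ be the probability of label $i$, let $P_i=\Pr(h(x)=1\mid y(x)=i)$, and let $\beta=\sum_i\pi_iP_i$. The LOMtree objective and the Gini-entropy are
\[
J(h)=2\sum_{i=1}^k\pi_i|P_i-\beta|,\qquad G(\pi)=\sum_{i=1}^k\pi_i(1-\pi_i).
\]
Note that $J$ is convex in $(P_1,\dots,P_k)$ and that $G(\pi)\ge 1-\max_i\pi_i$. A \emph{learner} is a procedure that receives a distribution on $\X$ and returns a hypothesis. It may be randomized and may remember earlier calls.

\begin{definition}[Top-down booster]
\label{def:booster}
A top-down booster starts with a single leaf and applies the following operations in any order.
\begin{itemize}
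\item \emph{Split.} Submit any distribution to the learner and receive $h$. Then choose a nonempty set of current leaves, and turn each into an internal node that tests $h$ and has two new leaves as children.
\item \emph{Merge.} Identify two current leaves.
\end{itemize}
At the end it assigns a label, or a list of labels, to each leaf. The result is a branching program. Its \emph{size} is the number of internal nodes, and its \emph{depth} is the largest number of tests on a path.
\end{definition}

The booster may be randomized, may know $\cP$ and $y$, and has unlimited computing power. The definition covers the tree-growing procedures and the branching-program boosters analyzed in the works above, with any splitting criterion and any reweighting of the examples. Lists at the leaves cover the Recall Tree \citep{DKLM17}, which routes an example to a set of candidates and scores only those.

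\subsection{Properties of the objective}

The first lemma gives the scale on which $J$ should be measured.

\begin{lemma}
\label{lem:scale}
Every hypothesis satisfies $J(h)\le 2G(\pi)$. If only the labels $i$ and $j$ have positive probability, then $J(h)=2G(\pi)|P_i-P_j|$.
\end{lemma}

The second shows that a split with a large objective increases the $\ell_r$ norms of the label masses. It drives our algorithm.

\begin{lemma}
\label{lem:norm}
If $J(h)\ge2\gamma>0$ and $r>1$, then
\[
\Big(\sum_i\pi_iP_i^r\Big)^{1/r}+\Big(\sum_i\pi_i(1-P_i)^r\Big)^{1/r}\ge\Big(1+\frac{r(r-1)\gamma^2}{8}\Big)^{1/r}.
\]
\end{lemma}

The third shows that a random division of the classes already has a large objective. It drives our lower bound.

\begin{lemma}
\label{lem:random}
Let $\rho\in(0,1]$, let $c$ be uniform on $\{-1,1\}^k$, and let $P_i=(1+\rho c_i)/2$. For every $\pi$, the resulting objective is at least $\rho G(\pi)/2$ with probability at least $1/7$.
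\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Both claims follow from $P_i-\beta=\sum_{j\ne i}\pi_j(P_i-P_j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Since $J(h)>0$, we have $0<\beta<1$. The function $z^r$ is convex, and on $[\beta,1]$ its second derivative is at least $r(r-1)\beta^r$. Hence
\[
P_i^r\ge\beta^r+r\beta^{r-1}(P_i-\beta)+\tfrac12r(r-1)\beta^r(P_i-\beta)_+^2 .
\]
We have $\sum_i\pi_i(P_i-\beta)_+=J(h)/4\ge\gamma/2$. Averaging and applying Jensen's inequality gives
\[
\sum_i\pi_iP_i^r\ge\beta^r\big(1+r(r-1)\gamma^2/8\big).
\]
The same holds with $1-P_i$ and $1-\beta$. Take $r$-th roots and add.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Assume $G=G(\pi)>0$, since otherwise there is nothing to prove. Let $p=\sum_{i:c_i=1}\pi_i$. The objective equals $\rho Y$, where $Y=4p(1-p)=1-\ip{\pi}{c}^2$. Thus $\E Y=G$ and $Y\le4(1-\max_i\pi_i)\le4G$. If $z=\Pr(Y\ge G/2)$, then $G\le4Gz+(1-z)G/2$, so $z\ge1/7$.
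\end{proof}

\section{Main theoretical results}
\label{sec:main}

\citet{CL15} and \citet{CCB16} ask for $J(h)\ge2\gamma$ on every distribution. By Lemma~\ref{lem:scale}, no hypothesis achieves this when one label carries almost all the mass. We therefore scale the requirement by the Gini-entropy.

\begin{definition}[Weak Hypothesis Assumption]
\label{def:wha}
Let $\gamma\in(0,1/2]$. A learner is \emph{$\gamma$-weak} if on every distribution it returns a hypothesis with $J(h)\ge4\gamma G(\pi)$.
\end{definition}

For two classes this says $|P_1-P_2|\ge2\gamma$, which is the condition used by \citet{KM99} and \citet{MM02}. If no label has probability above $1/2$, it gives the original requirement $J(h)\ge2\gamma$. The algorithm of Theorem~\ref{thm:upper} submits only such distributions and uses only that inequality. Our three theorems therefore also hold if the assumption is stated in this restricted form.

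\begin{theorem}
\label{thm:lower}
Let $0<\delta\le1$, $0<\gamma\le10^{-6}\delta^2$ and $k\ge\gamma^{-8/\delta^2}$, and put
\[
\sigma=10^{-12}\,\frac{\delta^4}{\gamma^2}.
\]
There are a $k$-class problem and a randomized $\gamma$-weak learner such that, for every top-down booster whose output has size at most $k^\sigma$, the following holds with probability at least $1-1/k$. However lists of at most $k^{1-\delta}$ labels are assigned to the leaves,
\[
\Pr_{x\sim\cP}\big(\text{$x$ reaches a leaf within $k^{1-\delta}$ tests, and $y(x)$ is on its list}\big)\le k^{-\delta/4}.
\]
\end{theorem}

\begin{theorem}
\label{thm:upper}
Let $\varepsilon\in(0,1/2]$, and let $\delta=0$ or $\gamma\le\delta\le1$. There is a top-down booster that, for every $k$-class problem and every $\gamma$-weak learner, outputs a program with error at most $\varepsilon$,
\[
\text{depth }\ O\Big(\frac{k^{1-\delta}}{\gamma^2}\ln\frac1\varepsilon\,\ln\frac k\varepsilon\Big)
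\qquad\text{and size }\ O\Big(\frac{k^{3+19\delta^2/\gamma^2}}{\gamma^3}\ln^3\frac k\varepsilon\Big).
\]
\end{theorem}

The third theorem places no restriction on how a classifier is organized or trained. A \emph{predictor} over a finite class $\cH$ is a random-access program, together with its stored tables, that maps $(h(x))_{h\in\cH}$ to a label. We use the following non-uniform form of the Strong Exponential Time Hypothesis of \citet{IP01}. For every $\eta>0$ there is a width $w$ such that no random-access algorithm decides satisfiability of $w$-CNF formulas on $N$ variables in time $O(2^{(1-\eta)N})$, even with $O(2^{(1-\eta)N})$ bits of advice depending only on $N$.

\begin{theorem}
\label{thm:seth}
Under this hypothesis, there are no constants $b\ge1$ and $\delta\in(0,1]$ with the following property. For every $k$-class problem that has a $\gamma$-weak learner with values in a finite class $\cH$, some predictor has error at most $1/2$, occupies at most $(k|\cH|/\gamma)^b$ bits, and runs in time at most $k^{1-\delta}(|\cH|/\gamma)^b$.
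\end{theorem}

Theorem~\ref{thm:lower} says that a small and fast program learns very little. If its average number of tests is at most $k^{1-\delta}/4$, Markov's inequality bounds its accuracy by $1/4+k^{-\delta/4}$. If its depth is at most $k^{1-\delta}$, list the most frequent labels in each leaf. Every unlisted label then has conditional probability at most $k^{\delta-1}$, so the average entropy of the leaves is still at least $(1-k^{-\delta/4})(1-\delta)\ln k$.

In Theorem~\ref{thm:upper}, the choice $\delta=1$ gives logarithmic depth and size $k^{O(1/\gamma^2)}$ at constant error. By Theorem~\ref{thm:lower}, allowing depth $k^{0.99}$ improves this exponent by at most a constant factor. The choice $\delta=\gamma$ gives size polynomial in $k$, $1/\gamma$ and $\ln(1/\varepsilon)$, at a depth that is still sublinear in $k$.

The picture changes if the booster may prescribe the division of the classes. The following is a direct consequence of binary boosting, and we record it for contrast.

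\begin{corollary}
\label{cor:prescribed}
Suppose a $\gamma$-weak learner is available for every two-class problem obtained by taking two disjoint sets of labels and treating each as one class. Let $\varepsilon\in(0,1/2]$ and $\eta=\varepsilon/(2\lceil\log_2k\rceil)$. Then error $\varepsilon$ is attained top-down with size $O(k\gamma^{-3}\ln^2(1/\eta))$ and depth $O(\gamma^{-2}\ln k\,\ln(1/\eta))$.
\end{corollary}

Section~\ref{sec:random} prepares the lower bound, Section~\ref{sec:sub} prepares the algorithm, and Section~\ref{sec:proofs} completes all the proofs.

\subsection{Properties of programs grown from random splits}
\label{sec:random}

In this subsection the parameters are those of Theorem~\ref{thm:lower}, so $\sigma\ge1$. Put $\rho=8\gamma$.

\paragraph{The hard learner}
Let $\X=[k]\times[0,1)$, let $\cP$ be uniform, and let $y(i,z)=i$. The label and the hypotheses returned so far partition $\X$ into \emph{atoms}. By induction, each atom will be a finite union of half-open intervals.

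Given a distribution with label probabilities $\pi$, the learner draws $c$ uniformly from the sign vectors for which the objective in Lemma~\ref{lem:random} is at least $\rho G(\pi)/2$. By that lemma,
\begin{equation}
\label{eq:density}
\text{given the past, the law of $c$ is at most $7$ times the uniform law on $\{-1,1\}^k$.}
\end{equation}
It then lays the intervals of each atom end to end around a circle. If the atom has label $i$, it sets $h=1$ on a half-open arc of relative length $(1+\rho c_i)/2$, and $h=-1$ elsewhere.

It remains to position the arcs. Under uniformly random rotations, every point with label $i$ receives the value $1$ with probability $(1+\rho c_i)/2$. By convexity, the expected value of $J(h)$ on the submitted distribution is then at least $\rho G(\pi)/2=4\gamma G(\pi)$. The learner picks rotations that attain at least this value. It is therefore $\gamma$-weak on every call.

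\paragraph{Time scales}
Set
\[
M=\lceil8/\delta\rceil,\qquad R=\lfloor k^{(1-\delta)/M}\rfloor+1,\qquad T=R^M,\qquad\Lambda=k^{\delta/8},\qquad\theta=\Lambda^{1/M}.
\]
Since $M\le9/\delta$ and $k^\delta\ge\gamma^{-8/\delta}\ge2^{M+1}$, we have
\begin{equation}
\label{eq:params}
k^{1-\delta}\le T\le2^Mk^{1-\delta}\le k/2,\qquad R\le2k^{\delta/8},\qquad\theta\ge k^{\delta^2/72}.
\end{equation}
For $1\le t\le T$, let the \emph{order} $j(t)$ be the least $j\in\{1,\dots,M\}$ such that $R^{M-j}$ divides $t$, and put $j(0)=0$. Let $s(t)$ be the largest multiple of $R^{M-j(t)+1}$ that is smaller than $t$. Then
\begin{equation}
\label{eq:scales}
j(s(t))\le j(t)-1,\qquad\sum_{t=1}^T\big(t-s(t)\big)\le\sum_{j=1}^MR^j\,R^{M-j+1}=MRT,
\end{equation}
because at most $R^j$ times have order $j$.

\paragraph{Cells and capped masses}
At any stage of the construction, a \emph{cell} is a pair $C=(l,\tau)$, where $l$ is a current leaf and $0\le\tau\le T$. It stands for the examples that reach $l$ after exactly $\tau$ tests, and we call $\tau=\tau(C)$ its \emph{time}. Let $p_i(C)$ be its probability given label $i$. Let $q(C)$ be its probability when every test is answered by a fair coin. Cells with $q(C)=0$ are empty and are ignored.

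Every cell is a union of atoms. So when its leaf is split, a cell $C$ of time $\tau<T$ is replaced by two cells $C_\pm$ of time $\tau+1$, with
\begin{equation}
\label{eq:split}
q(C_\pm)=\frac{q(C)}2,\qquad p_i(C_\pm)=p_i(C)\,\frac{1\pm\rho c_i}2 .
\end{equation}
We say that these cells are \emph{created} by the split. A cell of time $T$ is dropped when its leaf is split. A merge adds the masses of cells with equal times. By induction on $t$, the cells ever created with time $t$ have total $q$-mass at most $1$.

We define \emph{capped masses} $m_i(C)$ by the same rules, starting from $m_i=1$ at the root, with one change. When a cell of time $t$ is created, each $m_i$ is lowered to $\theta^{j(t)}q$ if it exceeds that value. Merges preserve these bounds, so every current cell satisfies
\begin{equation}
\label{eq:cap}
m_i(C)\le\theta^{j(\tau(C))}q(C)\le\Lambda\,q(C).
\end{equation}
The capped masses are too flat to identify a label. Our task is to show that capping removes little.

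\paragraph{Few labels are capped}
We use the convex distance inequality in the following form.

\begin{lemma}[\citealp{T95}, Theorem 4.1.1]
\label{lem:talagrand}
Let $c$ be uniform on $\{-1,1\}^n$, and let $K\subseteq\mathbb R^n$ be convex with $\Pr(c\in K)>0$. Then, for the Euclidean distance,
\[
\E\exp\big(\operatorname{dist}(c,K)^2/16\big)\le1/\Pr(c\in K).
\]
\end{lemma}

\begin{lemma}
\label{lem:key}
Let $n_t=\lceil8\sigma\Lambda(t-s(t))\rceil$. For every booster whose output has size at most $k^\sigma$, the following holds with probability at least $1-1/k$. Whenever a cell with time $t$ and $q\ge k^{-3\sigma}$ is created, fewer than $n_t$ of its labels are capped.
\end{lemma}

The proof follows a fixed set $E$ of labels through the whole construction. Each new sign vector is written as a part that is nearly balanced on $E$ in every cell, plus a correction. We pay for the correction by lowering weights attached to the labels. The total payment has such light tails that it is small for all sets $E$ at once.

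\begin{proof}
Fix the booster's random choices. Fix $t$ and write $s=s(t)$, $j=j(t)$ and $n=n_t$. We may assume $n\le k$. Fix $E\subseteq[k]$ with $|E|=n$. All vectors in this proof are restricted to the coordinates in $E$. Put
\[
a=\frac{\sqrt\sigma}\rho\ge1,\qquad\xi^2=\frac{\ln k}{t-s},\qquad\text{so that}\qquad a\rho^2=\frac\sigma a=8\cdot10^{-6}\delta^2 .
\]

\emph{Step 1: the weights.}
The \emph{tracked cells} are the current cells of time less than $t$, together with a snapshot of every cell created so far with time $t$. A snapshot records the masses just before capping and never changes afterwards. For a tracked cell $C$ and $i\in E$, define
\[
f_i(C)=\begin{cases}1&\text{if }\tau(C)\le s,\\[2pt] m_i(C)\big/\big(\theta^{j-1}q(C)\big)&\text{if }\tau(C)>s.\end{cases}
\]
Call a current cell \emph{active} if $s\le\tau(C)<t$. An active cell satisfies $f_i(C)\le\Lambda$, and if it is split, then
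\begin{equation}
\label{eq:child}
f_i(C_\pm)\le f_i(C)(1\pm\rho c_i).
\end{equation}
For $\tau(C)>s$ this holds because capping only lowers masses. For $\tau(C)=s$ we also use $m_i(C)\le\theta^{j-1}q(C)$, which follows from \eqref{eq:scales} and \eqref{eq:cap}.

We maintain weights $\lambda_i\in(0,1]$ for $i\in E$, all initially $1$. Define
\[
F(C)=1+\frac1n\sum_{i\in E}\lambda_if_i(C),\qquad\nu_C(i)=\frac{\lambda_if_i(C)}{nF(C)} .
\]
For an active cell, $\sum_i\nu_C(i)\le1$ and $\nu_C(i)\le\Lambda/n$. Hence $\|\nu_C\|_2^2\le\Lambda/n$. Just before each call to the learner, form the set
\[
K=\big\{z\in[-1,1]^E:\ |\ip{\nu_C}{z}|\le\xi\text{ for every active cell }C\big\}.
\]
It is closed and convex, contains $0$, and is determined by the past. Once $c$ is drawn, let $z$ be the point of $K$ nearest to $c$, put $u=c-z$, and update
\[
\lambda_i\leftarrow\lambda_i(1-d_i),\qquad d_i=2a\rho^2u_i^2 .
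\]
Since $|u_i|\le2$, we have $0\le d_i\le1/2$.

\emph{Step 2: a potential that never increases.}
Let
\[
Z=\sum_{C\text{ tracked}}q(C)\,\exp\big(-a^2\rho^2\xi^2(\tau(C)-s)_+\big)\,F(C)^a .
\]
Initially $Z=2^a$. When two tracked cells are merged, the new value of $F$ is the $q$-weighted average of the old values. By convexity, $Z$ does not increase.

Now consider a split together with its weight update. The term of a cell that is not split can only decrease, because the weights decrease. A split cell of time less than $s$ has children with $f_i=1$, so their total contribution is at most its own. Finally, let $C$ be an active cell that is split, and write $\nu=\nu_C$. As $\rho\le1/2$,
\[
(1-d_i)(1\pm\rho c_i)\le1\pm\rho c_i-d_i/2 .
\]
Evaluate $F(C)$ with the old weights and $F(C_\pm)$ with the new ones. Then \eqref{eq:child} gives
\[
F(C_\pm)\le F(C)\exp\big(\pm\rho\ip\nu c-\ip\nu d/2\big).
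\]
Using $\cosh x\le e^{x^2/2}$, we obtain
\[
\frac{F(C_+)^a+F(C_-)^a}2\le F(C)^a\exp\Big(\frac{a^2\rho^2}2\ip\nu c^2-a^2\rho^2\sum_i\nu(i)u_i^2\Big).
\]
Since $z\in K$ and $\sum_i\nu(i)\le1$, the Cauchy--Schwarz inequality gives
\[
\ip\nu c^2\le2\ip\nu z^2+2\ip\nu u^2\le2\xi^2+2\sum_i\nu(i)u_i^2 .
\]
The exponential factor is therefore at most $\exp(a^2\rho^2\xi^2)$. The children are one time unit later than $C$, which cancels this factor in $Z$. Thus $Z\le2^a$ throughout, whatever the signs and whatever the booster does.

\emph{Step 3: the total correction is small.}
Before a call there are at most $k^\sigma$ leaves, and hence at most $k^\sigma T\le k^{2\sigma}$ active cells. If $c$ were uniform, Hoeffding's inequality would give
\[
\Pr(c\notin K)\le k^{2\sigma}\cdot2\exp\Big(-\frac{\xi^2n}{2\Lambda}\Big)\le2k^{-2\sigma}.
\]
Lemma~\ref{lem:talagrand} would then give $\E[\exp(\|u\|_2^2/16)-1]\le4k^{-2\sigma}$. The quantity in brackets is nonnegative, so by \eqref{eq:density} the actual law of $c$ satisfies
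\[
\E\big[\exp(\|u\|_2^2/16)\,\big|\,\text{past}\big]\le1+28k^{-2\sigma}.
\]
Let $U$ be the sum of $\|u\|_2^2$ over all calls. There are at most $k^\sigma$ calls, so $\E e^{U/16}\le e^{28/k}\le2$. By Markov's inequality, $\Pr(U>32n\ln k)\le2k^{-2n}$.

There are at most $k$ values of $t$, and at most $k^{n_t}$ sets $E$ for each, with $n_t\ge8$. So with probability at least $1-2k^{-7}\ge1-1/k$, we have $U\le32n\ln k$ for all pairs $(t,E)$ simultaneously. On this event, since $1-d\ge e^{-2d}$ for $0\le d\le1/2$, the final weights satisfy
\begin{equation}
\label{eq:weights}
\frac1n\sum_{i\in E}\lambda_i\ge\Big(\prod_{i\in E}\lambda_i\Big)^{1/n}\ge\exp\Big(-\frac{4a\rho^2U}n\Big)\ge k^{-128a\rho^2}.
\end{equation}

\emph{Step 4: conclusion.}
On the event of Step 3, suppose that a cell with time $t$ and $q\ge k^{-3\sigma}$ is created and at least $n_t$ of its labels are capped. Let $E$ consist of $n_t$ of these labels, and let $C$ be the snapshot of the cell. Then $f_i(C)>\theta$ for all $i\in E$. With the final weights, \eqref{eq:weights} gives $F(C)\ge\theta k^{-128a\rho^2}$. On the other hand, $Z\le2^a$ and $\xi^2(t-s)=\ln k$ give $F(C)\le2k^{a\rho^2+3\sigma/a}$. Combining these with \eqref{eq:params},
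\[
2\ge\theta\,k^{-132\cdot8\cdot10^{-6}\delta^2}\ge k^{\delta^2/80}\ge\gamma^{-1/10}>3,
\]
a contradiction.
\end{proof}

\subsection{Properties of two subroutines}
\label{sec:sub}

The algorithm of Theorem~\ref{thm:upper} remembers one candidate label. It repeatedly guesses a challenger, compares the two, and forgets everything except the winner. Both subroutines submit only distributions obtained by rescaling the labels within a leaf. Such rescaling leaves the numbers $P_i$ unchanged.

\paragraph{Guessing a label}
A tree far too shallow to find the label can still guess it much more often than chance. The potential we use is the $\ell_r$ norm familiar from the strong converse of \citet{A73}.

\begin{lemma}
\label{lem:guess}
Let $\delta=0$ or $\gamma\le\delta\le1$. For every distribution, a $\gamma$-weak learner can be used to grow a tree of depth at most $\lceil27\delta^2\gamma^{-2}\ln k\rceil$ whose accuracy is at least $k^{\delta-1}/12$.
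\end{lemma}

\begin{proof}
If $\delta\ln k\le2$, a single leaf suffices, since its accuracy is at least $1/k$. Otherwise put $\alpha=\min(\delta,1-1/\ln k)$ and $r=1/\alpha$. Then $1<r\le1/\gamma$, $\alpha(1-\alpha)\ln k\ge1/2$, and $k^\alpha\ge k^\delta/e$. It is enough to reach accuracy $k^{\alpha-1}/4$. Let $D=\lceil27\alpha^2\gamma^{-2}\ln k\rceil$.

For a leaf $l$, let $v_l(i)$ be the probability of reaching $l$ with label $i$. If $v_l\ne0$, rescale the labels in $l$ to the proportions $\pi_i=v_l(i)^r/\|v_l\|_r^r$. Call $l$ \emph{finished} if $v_l=0$ or $\max_i\pi_i>1/2$. A finished leaf satisfies $\|v_l\|_r\le2\|v_l\|_\infty$. Keep splitting unfinished leaves of depth less than $D$, each time submitting the rescaled distribution.

Each split has $J(h)\ge2\gamma$. By Lemma~\ref{lem:norm}, the $\ell_r$ norms of the two children sum to at least $g\|v_l\|_r$, where
\[
g=\big(1+r(r-1)\gamma^2/8\big)^{1/r}\ge\exp\big((r-1)\gamma^2/9\big).
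\]
The last inequality uses $r\gamma\le1$. It implies $g^D\ge k^{3\alpha(1-\alpha)}\ge2k^{\alpha(1-\alpha)}$.

The sum $\sum_lg^{-\operatorname{depth}(l)}\|v_l\|_r$ therefore never decreases, and at the root it is at least $k^{\alpha-1}$. Let $A=\sum_l\|v_l\|_\infty$ be the accuracy of the final tree when each leaf predicts its most frequent label. By H\"older's inequality,
\[
\sum_l\|v_l\|_r\le\sum_l\|v_l\|_1^\alpha\|v_l\|_\infty^{1-\alpha}\le A^{1-\alpha}.
\]
Every leaf is finished or has depth $D$, so $k^{\alpha-1}\le2A+g^{-D}A^{1-\alpha}$. If $A<k^{\alpha-1}/4$, both terms on the right would be smaller than $k^{\alpha-1}/2$, which is impossible.
\end{proof}

\paragraph{Comparing two labels}
The next lemma is a version of the result of \citet{MM02}. We include a proof of the form we need.

\begin{lemma}
\label{lem:duel}
Let $\eta\in(0,1/4]$. For every distribution on two labels, a $\gamma$-weak learner can be used to grow, top-down, a program with error at most $2\eta$, depth $\lceil\gamma^{-2}\ln(1/\eta)\rceil$ or less, and size $O(\gamma^{-3}\ln^2(1/\eta))$.
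\end{lemma}

\begin{proof}
Let $a_l$ and $b_l$ be the masses of the two labels in leaf $l$. Call $l$ \emph{open} if both are positive and $\eta\le a_l/b_l\le1/\eta$. In each round, split every open leaf, submitting its distribution rescaled to equal label masses. Then merge the open leaves for which $z_l=\frac12\ln(a_l/b_l)$ lies in the same interval of a fixed grid of width $2\gamma$. This leaves $O(\gamma^{-1}\ln(1/\eta))$ open leaves.

Let $W=\sum_{l\text{ open}}\sqrt{a_lb_l}$, so that initially $W\le1$. By Lemma~\ref{lem:scale}, each split has $|P_1-P_2|\ge2\gamma$. It multiplies the contribution of its leaf by at most
\[
\sqrt{P_1P_2}+\sqrt{(1-P_1)(1-P_2)}\le\sqrt{1-(P_1-P_2)^2}\le e^{-2\gamma^2}.
\]
For a group of merged leaves whose interval has center $z$, the inequality of arithmetic and geometric means gives
\[
\Big(\sum_la_l\sum_lb_l\Big)^{1/2}\le\sum_l\frac{a_le^{-z}+b_le^{z}}2=\sum_l\sqrt{a_lb_l}\,\cosh(z_l-z)\le e^{\gamma^2/2}\sum_l\sqrt{a_lb_l}.
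\]
So each round multiplies $W$ by at most $e^{-\gamma^2}$, and $W\le\eta$ after the stated number of rounds. Under majority prediction, the open leaves contribute error at most $W$, and the other leaves contribute at most $\eta$.
\end{proof}

\subsection{Proofs of the main theorems}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the problem and the learner of Section~\ref{sec:random}, and assume the event of Lemma~\ref{lem:key}. Let $\Delta$ be the total mass removed by capping, summed over all labels and divided by $k$. Apart from capping, the differences $p_i-m_i$ are only moved between cells or dropped. So the final cells satisfy
\[
\frac1k\sum_C\sum_i\big(p_i(C)-m_i(C)\big)\le\Delta .
\]
Since $T\ge k^{1-\delta}$ and $p_i\ge m_i$, the probability in the theorem is at most
\begin{equation}
\label{eq:success}
\frac1k\sum_C\ \sum_{i\text{ on the list of }C}p_i(C)\le\frac{k^{1-\delta}\Lambda}k+\Delta,
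\end{equation}
where we used \eqref{eq:cap} and $\sum_Cq(C)\le1$.

We now bound $\Delta$. By \eqref{eq:split} and \eqref{eq:cap}, a newly created cell has $m_i\le2\Lambda q$ before capping. At most $2k^\sigma T\le k^{\sigma+1}$ cells are created. Those with $q<k^{-3\sigma}$ therefore contribute at most $2\Lambda k^{1-2\sigma}\le2\Lambda/k$ to $\Delta$. Any other cell created with time $t$ has at most $n_t\le9\sigma\Lambda(t-s(t))$ capped labels, and these cells have total $q$-mass at most $1$. With \eqref{eq:scales},
\[
\Delta\le\frac{2\Lambda}k+\sum_{t=1}^T\frac{2\Lambda n_t}k\le\frac{2\Lambda}k+\frac{18\sigma MRT\Lambda^2}k .
\]
By \eqref{eq:params}, the right-hand side of \eqref{eq:success} is at most
\[
3k^{-7\delta/8}+36\sigma M2^Mk^{-5\delta/8}\le39\sigma M2^Mk^{-5\delta/8}.
\]
Finally, $39\sigma M\le\gamma^{-2}$ and $2^M\le\gamma^{-1/\delta}$. Hence $39\sigma M2^M\le\gamma^{-3/\delta}\le k^{3\delta/8}$, and the probability is at most $k^{-\delta/4}$.
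\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $p=k^{\delta-1}/12$ and $\eta=p\varepsilon/4$. Between rounds, every leaf holds a candidate label, and no two leaves hold the same one. The root holds an arbitrary label. In a round, do the following at each leaf whose candidate $i$ is wrong with positive probability.
\begin{enumerate}
\item Grow the tree of Lemma~\ref{lem:guess} for the examples that reach this leaf and have a label other than $i$. We may assume that all its guesses differ from $i$. Merge its leaves with equal guesses.
\item At the leaf with guess $j$, grow the program of Lemma~\ref{lem:duel} for the examples that reach it and have label $i$ or $j$. Its prediction is the new candidate. If these examples have probability zero, keep $i$.
\end{enumerate}
End the round by merging all leaves with equal candidates.

Let $e_t$ be the probability that the candidate is wrong after $t$ rounds. In the next round, the label is neither the candidate nor the guess with probability at most $(1-p)e_t$. The comparisons add error at most $2\eta$. Thus $e_{t+1}\le(1-p)e_t+2\eta$, and
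\[
e_t\le e^{-pt}+2\eta/p\le\varepsilon\qquad\text{for}\qquad t=\lceil p^{-1}\ln(2/\varepsilon)\rceil .
\]
A round adds depth $O(\gamma^{-2}\ln(k/\varepsilon))$. It uses at most $k$ guessing trees, each of size at most $2k^{19\delta^2/\gamma^2}$ because $27\ln2<19$. It also uses at most $k^2$ comparisons, each of size $O(\gamma^{-3}\ln^2(k/\varepsilon))$. Multiplying by the $O(k^{1-\delta}\ln(1/\varepsilon))$ rounds gives both bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prescribed}]
Fix a balanced binary tree on the labels and process it from the root. At each node, apply Lemma~\ref{lem:duel} to the label sets of its two children, using the examples that arrive with a label in one of these sets. Then merge the leaves by their prediction. Each of the $\lceil\log_2k\rceil$ levels misroutes mass at most $2\eta$, and the label tree has $k-1$ internal nodes.
\end{proof}

The last proof relies on the isolation lemma for formulas of bounded width.

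\begin{lemma}[\citealp{CIKP08}]
\label{lem:isolation}
For every $w$ and $\eta>0$ there are a width $w'$ and a randomized polynomial-time map from $w$-CNFs on $N$ variables to $w'$-CNFs on the same variables with the following properties. An unsatisfiable input always gives an unsatisfiable output. For large $N$, a satisfiable input gives an output with exactly one satisfying assignment with probability at least $2^{-\eta N}$.
\end{lemma}

We store a predictor for one fixed problem as advice and reuse it on all restrictions of a formula. This way of using non-uniformity follows \citet{BGKMS23} and \citet{GGKS26}. What we add is that the problem satisfies the Weak Hypothesis Assumption.

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
Suppose that $b$ and $\delta$ exist, and put $\eta=\delta/(4b)$. Fix any width $w$, and take $w'$ from Lemma~\ref{lem:isolation}. For large $N$, let $n=\lfloor N/(2b)\rfloor$.

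Let $D=n^{O(w')}$ be the number of nonempty clauses of width at most $w'$ on $n$ variables. Let $\X$ consist of the sets of such clauses that have exactly one satisfying assignment, and let $y(x)$ be that assignment. Thus $k=2^n$. For each clause $Q$, the class $\cH$ contains the hypothesis $h_Q$ that equals $1$ exactly when $Q\in x$.

Consider any distribution on $\X$. Let $\beta_Q=\Pr(Q\in x)$, and let $V_Q$ be the set of assignments that violate $Q$. For $h_Q$ we have $P_i=0$ whenever $i\in V_Q$, so $J(h_Q)\ge2\beta_Q\,\pi(V_Q)$. Draw an assignment $i$ from $\pi$, independently of $x$. The expected number of clauses of $x$ that it violates is $\sum_Q\beta_Q\,\pi(V_Q)$. It violates at least one whenever $i\ne y(x)$, and this has probability $G(\pi)$. So some $Q$ has $J(h_Q)\ge2G(\pi)/D$. Maximizing $J$ over $\cH$ is therefore a $\gamma$-weak learner with $\gamma=1/(2D)$.

By our supposition, every distribution on $\X$ has a predictor with error at most $1/2$, size $2^{bn}\operatorname{poly}(n)$ and running time $2^{(1-\delta)n}\operatorname{poly}(n)$. Choose such predictors one after another, each for the uniform distribution on the formulas that all earlier ones get wrong. Since $|\X|\le2^D$, after at most $D+1$ steps every formula in $\X$ is solved by one of them. Store these predictors as advice.

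Also store $2^{\eta N}\operatorname{poly}(N)$ random strings for Lemma~\ref{lem:isolation}, chosen so that every satisfiable $w$-CNF on $N$ variables is made uniquely satisfiable by at least one of them. They exist by a union bound over the $2^{\operatorname{poly}(N)}$ formulas.

Given a $w$-CNF, apply the isolation map with each stored string. For each resulting formula, and each assignment to its first $N-n$ variables that falsifies no clause, run all the predictors on the restricted formula. Stop each at its time bound, and accept if some output satisfies the restricted formula. An unsatisfiable input is never accepted. For a satisfiable input, one of the restricted formulas lies in $\X$, so the input is accepted.

The running time is $2^{\eta N+N-\delta n}\operatorname{poly}(N)=2^{(1-\delta/(4b))N}\operatorname{poly}(N)$, and the advice has $2^{N/2}\operatorname{poly}(N)$ bits. Both are $O(2^{(1-\delta/(5b))N})$. This exponent does not depend on $w$, which contradicts the hypothesis.
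\end{proof}

\section{Conclusions}
\label{sec:con}

Under the weak hypothesis assumption behind LOMtree, a top-down booster cannot be both small and fast. Size $k^{\Theta(1/\gamma^2)}$ is sufficient for logarithmic depth, and it remains necessary at depth $k^{1-\delta}$, with arbitrary merging and with long candidate lists. A top-down guarantee of logarithmic time and linear space needs a stronger assumption, such as weak learnability of divisions chosen by the booster.

Three limits of these results should be noted. First, the exponent is determined up to constant factors for each fixed $\delta$, but as $\delta\to0$ our bounds scale as $\delta^4/\gamma^2$ and $\delta^2/\gamma^2$. We have also not optimized the constants, so Theorem~\ref{thm:lower} is an asymptotic statement. Second, Theorem~\ref{thm:lower} treats the learner as a black box, and it does not cover boosters that revise internal nodes or test an old hypothesis again. Third, Theorem~\ref{thm:seth} covers all such methods, but it is conditional and uses an advantage that is inverse polylogarithmic in $k$. An unconditional bound for arbitrary predictors remains open.

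\end{document}
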